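\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\PI}{\mathrm{PI}}
\DeclareMathOperator{\Var}{Var}

\title{Powers of Log-Concave Distributions: Approximate Exchange, a Sharp Threshold for the Down-Up Walk, and Sampling of Log-Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the temperature of a strongly Rayleigh distribution can be lowered before the down-up random walk stops mixing. Let $\mu$ be strongly Rayleigh on the size $k$ subsets of $n$ elements. The power $\mu^p$ has a log-concave generating polynomial for $p\le 1$, but in general not for $p>1$. We prove that for every $0<p\le 2$ the walk on $\mu^p$ mixes in $k^{O(1)}$ steps from any point in the support, with no dependence on $n$ or on the weights. The threshold $p=2$ is sharp. For every fixed $p>2$ there are determinantal $\mu$ on which the walk takes exponential time, and the normalizing constant is NP-hard to approximate within a factor $2^{\Omega(k)}$.

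As an application, the Gibbs sampler for $k$ charges on any finite set of sites in the plane, in any external potential, mixes in $k^{O(1)}$ steps at all inverse temperatures $\beta\le 4$. On the line we reach every temperature. For each fixed $\beta$ and any potential, the mixing time is polynomial in $n$ on the sites $1,\dots,n$, and at most $k^{O(\log k)}$ on arbitrary real sites. The last bound holds for powers of the maximal minors of any matrix whose maximal minors are nonnegative.
\end{abstract}

\section{Introduction}

Fix $2\le k<n$ and a nonzero weight function $\mu:\binom{[n]}{k}\to\R_{\ge0}$. Two polynomials are attached to $\mu$, one listing its sets and one listing their complements:
\[ g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i,\qquad \bar g_\mu(z)=\sum_S\mu(S)\prod_{i\notin S}z_i. \]
We call $\mu$ \emph{log-concave} if $\log g_\mu$ is concave on the positive orthant, and \emph{doubly log-concave} if $\log\bar g_\mu$ is concave there too. Indicators of matroid bases are doubly log-concave. So are the \emph{strongly Rayleigh} weights, those for which $g_\mu$ is real stable \cite{BBL09}. The latter include the \emph{determinantal} weights $\mu(S)=|\det A_S|^2$, where $A_S$ consists of the columns indexed by $S$ in a real or complex $k\times n$ matrix $A$.

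The down-up random walk for a distribution $\pi$ on $\binom{[n]}{k}$ repeats two operations:
\begin{itemize}
\item Delete a uniformly random element of the current set, leaving a set $R$.
\item Move to $R+j$ with probability proportional to $\pi(R+j)$.
\end{itemize}
We write $\tmix(\epsilon)$ for the number of steps after which the walk is within $\epsilon\in(0,1)$ of $\pi$ in total variation, from the worst starting set in the support. Building on \cite{ALOV19,CGM21}, Anari, Liu, Oveis Gharan, Vinzant and Vuong \cite{ALOVV21} proved that $\tmix(\epsilon)=O(k\log(k/\epsilon))$ for log-concave $\pi$. They removed the dependence on $n$ and on the start with an inequality called \emph{approximate exchange}.

Approximate exchange survives an operation that destroys log-concavity, namely passing to $\pi\propto\mu^p$ with $p>1$. This suggests that the walk may keep working at temperatures below the log-concave range. The question includes two well-studied models. The first is the exponentiated determinantal point process, whose normalizing constant was raised as an open problem by Kulesza and Taskar \cite{KT12}. The range $p\le1$ was settled in \cite{ALOV19}, and Ohsaka \cite{Ohs22} proved inapproximability for $p\ge10^{10^{13}}$, in the version without a size constraint. The second is the log-gas of random matrix theory, where $p=\beta/2$.

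Our first result shows that the walk works up to $p=2$.

\begin{theorem}\label{thm:main}
Let $0<p\le2$ and $\pi\propto\mu^p$.
\begin{enumerate}
\item[(a)] If $\mu$ is strongly Rayleigh, then $\tmix(\epsilon)=O(k^{18}\log(k/\epsilon))$.
\item[(b)] If $\mu$ is doubly log-concave, then $\tmix(\epsilon)=O(n^2k^5\log(2/\epsilon))$.
\end{enumerate}
\end{theorem}

We have not optimized the exponents, and for $p\le1$ the bound of \cite{ALOVV21} is far better. Our next result says that the range of $p$ cannot be enlarged, for this walk or, unless $\mathrm{NP}=\mathrm{RP}$, for any approximation scheme.

\begin{theorem}\label{thm:hard}
For every fixed $p>2$ there is $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all large even $k$ there is a determinantal $\mu$ with $n=2k$ such that the walk on $\mu^p$ has $\tmix(1/4)\ge2^{ck}$.
\item[(b)] Given a rational $k\times n$ matrix $A$, it is NP-hard to approximate $\sum_S|\det A_S|^{2p}$ within a factor $2^{ck}$.
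\end{enumerate}
\end{theorem}

Two further features of Theorem~\ref{thm:main} are necessary. The bound $O(k\log k)$ fails at the threshold, and log-concavity of $g_\mu$ alone gives nothing beyond $p=1$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] For every $k$ there is a determinantal $\mu$ such that the walk on $\mu^2$ has $\tmix(1/4)=\Omega(k^2)$.
\item[(b)] For every fixed $p>1$ and infinitely many $k$ there is a log-concave $\mu$ such that the walk on $\mu^p$ has $\tmix(1/4)=2^{\Omega(k)}$.
\end{enumerate}
\end{proposition}

The closest work to Theorem~\ref{thm:main} is the recent solution of approximate counting for common bases of two matroids, by OpenAI \cite{Ope26} and by Chen and Liu \cite{CL26}. The weight $\mu^2$ is a weighted intersection of $\mu$ with itself. For that reason we do not claim as new the existence of \emph{some} algorithm, polynomial in $n$, for $p\le2$. The contributions here are that the unmodified down-up walk succeeds, that its mixing time depends on $k$ alone in the strongly Rayleigh case, and that it stops succeeding exactly where the problem becomes hard.

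We turn to log-gases. Given distinct sites $x_1,\dots,x_n\in\mathbb C$, weights $w_i>0$ and an inverse temperature $\beta>0$, let
\begin{equation}\label{eq:gas}
\pi(S)\ \propto\ \prod_{i\in S}w_i\prod_{\{i,j\}\subseteq S}|x_i-x_j|^\beta .
\end{equation}
The down-up walk is then the Gibbs sampler that resamples one charge at a time. By the Vandermonde formula, $\pi\propto\mu^{\beta/2}$ for a determinantal $\mu$. Log-concavity therefore covers $\beta\le2$, and Theorem~\ref{thm:main} doubles this range.

\begin{corollary}
For $0<\beta\le4$, any finite set of sites in the plane and any weights, the walk on \eqref{eq:gas} has $\tmix(\epsilon)=O(k^{18}\log(k/\epsilon))$.
\end{corollary}

On the real line, exact samplers are known for the classical potentials \cite{DE02}, and Markov chain heuristics for polynomial potentials \cite{GBV21}. Our last result allows every potential and every temperature.

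\begin{theorem}\label{thm:line}
Let $\beta>0$.
\begin{enumerate}
\item[(a)] Let $x_1<\dots<x_n$ be real and put $\Lambda=(x_n-x_1)/\min_i(x_{i+1}-x_i)$. For any weights, the walk on \eqref{eq:gas} has
\[ \tmix(\epsilon)=O\big((1+\beta)k^2n^3\Lambda^\beta\log(k/\epsilon)\big). \]
\item[(b)] Let $A$ be a real $k\times n$ matrix of rank $k$ with $\det A_S\ge0$ for all $S$. The walk on $\pi(S)\propto(\det A_S)^\beta$ has
\[ \tmix(\epsilon)\le k^{O((1+\beta)\log k)}\log(2/\epsilon). \]
In particular this bound holds for \eqref{eq:gas} with arbitrary real sites and weights.
\end{enumerate}
\end{theorem}

The hard instances in Theorem~\ref{thm:hard} are not Vandermonde matrices, so the planar log-gas with $\beta>4$ remains open. We also leave open whether Theorem~\ref{thm:main}(a) improves to $O(k\log k)$ for fixed $p<2$, and whether the quasi-polynomial bound in Theorem~\ref{thm:line}(b) is necessary.

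\subsection{Techniques}

To prove Theorem~\ref{thm:main}, write $\pi=\nu^2$ with $\nu\propto\mu^{p/2}$. The polynomial $g_\nu(x)\bar g_\nu(y)$ is log-concave. Its coefficients are the products $\nu(S)\nu(T)$, and $\pi$ is the diagonal $S=T$. We transport $\pi$ conditioned on containing an element to $\pi$ conditioned on avoiding it, through pairs $(S,T)$ that differ by one exchange (Lemma~\ref{lem:transport}). Flows of this kind, built one coordinate at a time and controlled by the signature of a log-concave polynomial, belong to the line of work \cite{Ope26,CL26}, and we claim no novelty for that lemma. We include its proof. Because our two factors are equal, the weight of a pair is at most the $\pi$-weight of its heavier member. This lets us charge the whole flow to the down-up walk on $\pi$, with no auxiliary weights or annealing.

The resulting bound depends on $n$. Approximate exchange removes this dependence. It shows that $\pi$ has no strong positive correlations, so the intermediate sampling argument of Anari and Derezi\'nski \cite{AD20} reduces the ground set to polynomial size. Here it matters that the exchange constant of a strongly Rayleigh distribution is polynomial in $k$. Approximate exchange also gives a warm start, by the argument of \cite{ALOVV21}.

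For Theorem~\ref{thm:hard}, take $A=[I\mid U]$ with $U$ a random $m\times m$ orthogonal matrix. There are $\binom mj^2$ sets using $j$ columns of $U$, and their squared determinants are typically about $\binom mj^{-1}$. Their total weight under $\mu^p$ is therefore about $\binom mj^{2-p}$. For $p>2$ only $j=0$ and $j=m$ survive, and the matrix behaves as a two-state spin.

For Theorem~\ref{thm:line} we use the order of the line. Part (a) couples two conditioned gases so that they interlace, and sweeps one into the other. Part (b) uses canonical paths \cite{JS89} guided by a noncrossing matching.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} collects background. Section~\ref{sec:mixing} derives Theorem~\ref{thm:main} from a Poincar\'e inequality, which is proved in Section~\ref{sec:squares}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and Proposition~\ref{prop:examples}, and Section~\ref{sec:line} proves Theorem~\ref{thm:line}.

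\section{Preliminaries}\label{sec:prelim}

For a probability distribution $\pi$ on $\binom{[n]}{k}$ and $J\subseteq[n]$, write $\pi[J]=\sum_{S\supseteq J}\pi(S)$, and abbreviate $\pi[\{i\}]$ to $\pi[i]$. For a vector $r$, write $r^S=\prod_{i\in S}r_i$. Weights of sets of the wrong size are zero.

\subsection{Log-Concave Polynomials}

A homogeneous multiaffine polynomial with nonnegative coefficients is log-concave exactly when it is Lorentzian \cite{BH20}. We use the following properties.

\begin{fact}[\cite{ALOV19,BH20}]\label{fact:lc}
Let $g$ be homogeneous, multiaffine and log-concave, of degree $d$.
\begin{enumerate}
\item[(a)] For nonnegative vectors $v_1,\dots,v_{d-2}$, the Hessian of $\partial_{v_1}\cdots\partial_{v_{d-2}}g$ has at most one positive eigenvalue.
\item[(b)] Log-concavity is preserved by differentiating in a variable, by scaling variables by nonnegative numbers, and by raising all nonzero coefficients to a power in $(0,1]$.
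\item[(c)] The multiaffine part of $g(Mz)$ is log-concave for every nonnegative matrix $M$.
\end{enumerate}
\end{fact}

Taking $M=I+\delta\mathbf 1\mathbf 1^\top$ in (c) shows that every nonzero such $g$ is a limit of log-concave polynomials in which all multiaffine monomials of degree $d$ have positive coefficients. By (b), double log-concavity is preserved by powers in $(0,1]$, by multiplying by $r^S$ for positive $r$, and by conditioning elements to be present or absent.

\subsection{Approximate Exchange}

\begin{definition}
The weight $\mu$ has \emph{$\alpha$-exchange}, where $\alpha\ge1$, if for all $S,T$ and $i\in S\setminus T$ there is $j\in T\setminus S$ with
\[ \mu(S)\mu(T)\le\alpha\,\mu(S-i+j)\,\mu(T+i-j). \]
\end{definition}

\begin{fact}[\cite{ALOVV21}]\label{fact:exchange}
Log-concave weights have $2^{O(k)}$-exchange. Strongly Rayleigh weights have $k^2$-exchange.
\end{fact}

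If $\mu$ has $\alpha$-exchange, then $\mu^p$ has $\alpha^p$-exchange. In particular $|\det A_S|^\beta$ has $k^\beta$-exchange.

\subsection{Down-Up Random Walk}

Given real functions $f$ on $\binom{[n]}{k}$ and $\bar f$ on $\binom{[n]}{k-1}$, put
\[ \omega(S)=\max_{i\in S}|f(S)-\bar f(S-i)|. \]
If $S$ and $T$ are equal or differ by one exchange, then
\begin{equation}\label{eq:adjacent}
|f(S)-f(T)|\le\omega(S)+\omega(T).
\end{equation}

\begin{definition}
The distribution $\pi$ satisfies $\PI(C)$ if $\Var_\pi f\le C\,\E_\pi\omega^2$ for all pairs $(f,\bar f)$.
\end{definition}

The walk is reversible with nonnegative spectrum. Choose $\bar f(R)$ to be the mean of $f$ after an up step from $R$. The Dirichlet form of $f$ is then $\E_\pi\frac1k\sum_{i\in S}(f(S)-\bar f(S-i))^2\ge\frac1k\E_\pi\omega^2$. Thus $\PI(C)$ gives a spectral gap of at least $1/(kC)$.

We will decompose variances by revealing the elements in order. For $s\in[n]$ and $V\subseteq[s-1]$, let $z_+$ and $z_-$ be the probabilities that $S\cap[s]$ equals $V+s$ and $V$, respectively. Let $\E_+$ and $\E_-$ be the corresponding conditional expectations. Orthogonality of martingale increments gives
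\begin{equation}\label{eq:doob}
\Var_\pi f=\sum_{s,V:\ z_+z_->0}\frac{z_+z_-}{z_++z_-}\,(\E_+f-\E_-f)^2 .
\end{equation}

\section{Mixing Time Analysis}\label{sec:mixing}

The analysis rests on three lemmas. The proof of the first is postponed to Section~\ref{sec:squares}.

\begin{lemma}\label{lem:squares}
If $\nu$ is doubly log-concave, then $\pi\propto\nu^2$ satisfies $\PI(36k^2n^2)$.
\end{lemma}

The other two lemmas do not use log-concavity.

\begin{lemma}\label{lem:warm}
If $\pi$ has $\alpha$-exchange and satisfies $\PI(C)$ with $C\ge1$, then
\[ \tmix(\epsilon)=O\big(kC\,(k\log(k\alpha)+\log(1/\epsilon))\big). \]
\end{lemma}

\begin{lemma}\label{lem:pool}
Suppose that $\pi$ has $\alpha$-exchange and that every $\pi[i]$ is positive. Put $r_i=\min\{1,2k^2\alpha\,\pi[i]\}$. Draw $S\sim\pi$, and form $W$ by adding to $S$ each other element $i$ independently with probability $r_i$. Then the law of $S$ given $W$ is $\pi_W(S)\propto\pi(S)/r^S$ on subsets of $W$, and every $f$ satisfies
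\[ \Var_\pi f\le e\cdot\E_W\Var_{\pi_W}f. \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming the lemmas]
The weight $\mu^{p/2}$ is doubly log-concave, since $p/2\le1$. So $\pi$ satisfies $\PI(36k^2n^2)$. Part (b) follows from Lemma~\ref{lem:warm} with $\alpha=2^{O(k)}$.

For part (a) we may take $\alpha=k^4$ and discard all elements with $\pi[i]=0$. Each $\pi_W$ is proportional to the square of the doubly log-concave weight $\mu(S)^{p/2}(r^S)^{-1/2}$ on the ground set $W$. Apply Lemma~\ref{lem:squares} to the restrictions of $f$ and $\bar f$, noting that the variance is zero if $|W|=k$. Together with Lemma~\ref{lem:pool} this gives
\[ \Var_\pi f\le36ek^2\,\E\big[|W|^2\omega(S)^2\big]. \]
Given $S$, the number $|W|-k$ is a sum of independent Bernoulli variables with total mean at most $2k^3\alpha=2k^7$. Hence $\E[|W|^2\mid S]=O(k^{14})$, and $\pi$ satisfies $\PI(O(k^{16}))$. Lemma~\ref{lem:warm} completes the proof.
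\end{proof}

Both Lemma~\ref{lem:warm} and Lemma~\ref{lem:pool} come from one consequence of approximate exchange.

\begin{lemma}\label{lem:spread}
Let $\pi$ have $\alpha$-exchange. If $|R|=k-1$, $J\subseteq R$ and $i\notin R$, then
\begin{equation}\label{eq:up}
\pi(R+i)\,\pi[J]\le\alpha\,\pi[R]\,\pi[J+i].
\end{equation}
Moreover, $\pi[J]\le\prod_{i\in J}(k\alpha\,\pi[i])$ for every $J\subseteq[n]$.
\end{lemma}

\begin{proof}
For each $T\supseteq J$ we choose a pair $(j,T')$ with $T'\supseteq J+i$ and
\[ \pi(R+i)\pi(T)\le\alpha\,\pi(R+j)\pi(T'). \]
If $i\in T$, take $(i,T)$. Otherwise exchange $i\in R+i$ with some $j\in T\setminus(R+i)$, and take $T'=T+i-j$. The pair determines $T$, so summing over $T$ proves \eqref{eq:up}.

Now let $i\notin J$ and $|J|<k$. Using \eqref{eq:up} with the empty set in place of $J$,
\[ \pi[J+i]=\sum_{R\supseteq J,\ i\notin R}\pi(R+i)\le\alpha\,\pi[i]\sum_{R\supseteq J}\pi[R]\le k\alpha\,\pi[i]\,\pi[J]. \]
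The second claim follows by induction on $|J|$, and is trivial for $|J|>k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Keep the current set in $k$ slots, so that each step resamples a uniformly random slot. With probability at least $1-\epsilon/2$, all slots are chosen during the first $\lceil k\log(2k/\epsilon)\rceil$ steps. Condition on any sequence of choices with this property, and number the slots in the order of their last update.

Let $i_1,\dots,i_k$ be an ordering of a set $X$. Suppose the first $l-1$ slots received $i_1,\dots,i_{l-1}$ at their last updates. Those elements are retained at the last update of slot $l$. By \eqref{eq:up}, whatever the rest of the history, that slot receives $i_l$ with probability at most
\[ \alpha\,\pi[\{i_1,\dots,i_l\}]\big/\pi[\{i_1,\dots,i_{l-1}\}]. \]
The product telescopes. Summing over orderings, the walk ends at $X$ with conditional probability at most $k!\,\alpha^k\pi(X)$. From such a distribution, $t$ further steps reduce the total variation distance to at most $(k\alpha)^{k/2}e^{-t/(kC)}$.
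\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
The formula for $\pi_W$ is Bayes' rule. Put $Z(W)=\sum_{X\subseteq W}\pi(X)/r^X$. Let $Q(S,T)$ be the probability of reaching $T$ by forming $W$ from $S$ and then sampling from $\pi_W$.

Let $W'$ be obtained from $S\cup T$ by adding each other element $i$ independently with probability $r_i$. By Jensen's inequality,
\[ Q(S,T)=r^{T\setminus S}\,\E\Big[\frac{\pi(T)}{r^TZ(W')}\Big]\ge\frac{\pi(T)}{\E Z(W')}. \]
By Lemma~\ref{lem:spread},
\[ \E Z(W')=\sum_X\frac{\pi(X)}{r^{X\cap(S\cup T)}}=\sum_{J\subseteq S\cup T}\pi[J]\prod_{i\in J}\Big(\frac1{r_i}-1\Big)\le\Big(1+\frac1{2k}\Big)^{2k}\le e. \]
Therefore
\[ \E_W\Var_{\pi_W}f=\frac12\sum_{S,T}\pi(S)Q(S,T)(f(S)-f(T))^2\ge\frac1e\Var_\pi f.\qedhere \]
\end{proof}

\section{Poincar\'e Inequality for Squares}\label{sec:squares}

In this section we prove Lemma~\ref{lem:squares}, starting with the transport inequality behind it.

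Let $g$ be a multiaffine, homogeneous, log-concave polynomial of degree $d+1$ in the variables $x_0,y_0,\dots,x_d,y_d$. We use the same letters for the coordinate vectors, and put $u_j=x_j+y_j$. Define the symmetric multilinear form
\[ \Gamma(v_0,\dots,v_d)=\partial_{v_0}\cdots\partial_{v_d}g. \]
It vanishes whenever a coordinate vector appears twice among its arguments.

For $\sigma\subseteq[d]$, let $(a_j,b_j)=(x_j,y_j)$ if $j\in\sigma$, and $(a_j,b_j)=(y_j,x_j)$ otherwise. Set
\[ G_+(\sigma)=\Gamma(x_0,a_1,\dots,a_d),\quad G_-(\sigma)=\Gamma(y_0,a_1,\dots,a_d),\quad G_j(\sigma)=\Gamma(b_j,a_1,\dots,a_d). \]
Note that $G_j(\sigma)$ does not depend on whether $j\in\sigma$. Finally, let
\[ z_\pm=\sum_\sigma G_\pm(\sigma),\qquad c_j=\Gamma\big(x_0,y_0,(u_i)_{i\in[d]-j}\big). \]

\begin{lemma}\label{lem:transport}
Suppose $z_+,z_->0$. Let $F_0,F_+,F_-,F_1,\dots,F_d$ be real functions of $\sigma$ such that, for $j\in[d]$, the value $F_j(\sigma)$ does not depend on whether $j\in\sigma$. Then
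\[ \Big(\sum_\sigma\frac{G_+F_+}{z_+}-\sum_\sigma\frac{G_-F_-}{z_-}\Big)^2\le\frac{z_++z_-+2\sum_jc_j}{z_+z_-}\sum_\sigma\ \sum_{l\in\{+,-\}\cup[d]}G_l\,(F_l-F_0)^2. \]
\end{lemma}

\begin{proof}
Both sides are continuous in the coefficients of $g$, so we may assume that all multiaffine coefficients are positive. Put $\eta_+=1/z_+$ and $\eta_-=-1/z_-$. We construct numbers $\eta_j$, depending only on $\sigma\cap[j]$, such that the vectors $h_j=\eta_+x_0+\eta_-y_0+\sum_{i\le j}\eta_ib_i$ satisfy
\begin{equation}\label{eq:balance}
\Gamma(h_j,a_1,\dots,a_j,u_{j+1},\dots,u_d)=0.
\end{equation}
This holds for $j=0$. Given $\sigma\cap[j-1]$, define
\[ B(v,v')=\Gamma(v,v',a_1,\dots,a_{j-1},u_{j+1},\dots,u_d),\qquad\gamma=B(x_j,y_j)>0, \]
and set $\eta_j=-B(h_{j-1},a_j)/\gamma$. Then \eqref{eq:balance} holds for $j$. The same equation for $j-1$ says that $B(h_{j-1},u_j)=0$. Hence $\eta_j$ changes sign when the membership of $j$ in $\sigma$ is switched.

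We next bound $\eta_j$. By Fact~\ref{fact:lc}(a), the form $B$ has at most one positive eigenvalue. Since $B(u_j,u_j)=2\gamma>0$, it is negative semidefinite on the $B$-orthogonal complement of $u_j$. That complement contains $h_{j-1}$ and $w=a_j-b_j$. We have $B(w,w)=-2\gamma$ and $B(h_{j-1},w)=-2\eta_j\gamma$, so
\[ 0\ge B(h_{j-1}-\eta_jw,\ h_{j-1}-\eta_jw)=B(h_{j-1},h_{j-1})+2\eta_j^2\gamma. \]
The sum of $G_j(\sigma)$ over all $\sigma$ with a prescribed $\sigma\cap[j]$ is $\gamma$. Thus $\sum_\sigma\eta_j^2G_j\le-Q_{j-1}$, where for $0\le i<j$ we define
\[ Q_i=\sum_{\sigma\cap[i]}\Gamma\big(h_i,h_i,a_1,\dots,a_i,(u_l)_{l>i,\ l\ne j}\big), \]
the sum running over the $2^i$ values of $\sigma\cap[i]$.

We claim that $Q_i=Q_{i-1}$ for $1\le i<j$. Substitute $h_i=h_{i-1}+\eta_ib_i$ and expand.
\begin{itemize}
\item The term quadratic in $\eta_i$ vanishes, because $b_i$ appears twice.
\item The term linear in $\eta_i$ is $2\eta_i\Gamma(h_{i-1},x_i,y_i,\dots)$, which cancels between the two choices of $a_i$.
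\item The remaining terms add up to $Q_{i-1}$, because the two choices of $a_i$ sum to $u_i$.
\end{itemize}
Hence $Q_{j-1}=Q_0=-2c_j/(z_+z_-)$. Including the terms $l=\pm$, we obtain
\begin{equation}\label{eq:energy}
\sum_\sigma\sum_l\eta_l^2G_l\le\frac{z_++z_-+2\sum_jc_j}{z_+z_-}.
\end{equation}

Finally, consider $\sum_\sigma\sum_l\eta_lG_l(F_l-F_0)$. The terms with $F_0$ cancel for each $\sigma$, by \eqref{eq:balance} with $j=d$. For $j\in[d]$, the terms $\eta_jG_jF_j$ cancel in pairs when the membership of $j$ is switched. What is left is the difference of averages in the statement. Apply Cauchy--Schwarz and \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
Normalize so that $\pi=\nu^2$, and fix a term $(s,V)$ of \eqref{eq:doob}. The weight $\nu'(X)=\nu(V\cup X)$ on subsets of $\{s,\dots,n\}$ is doubly log-concave. So $g=g_{\nu'}(x)\bar g_{\nu'}(y)$ is log-concave, multiaffine and homogeneous of degree $n-s+1$.

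Apply Lemma~\ref{lem:transport} with $s$ in the role of the index $0$. Identify $\sigma\subseteq\{s+1,\dots,n\}$ with $Y=V\cup\sigma$. Reading off coefficients, for $j>s$ we have
\[ G_+=\pi(Y+s),\qquad G_-=\pi(Y),\qquad G_j=\nu(R+j)\,\nu(R+s),\quad\text{where }R=Y\setminus\{j\}. \]
Thus $z_\pm$ have the same meaning as in \eqref{eq:doob}. Also $c_j=\sum_R\nu(R+j)\nu(R+s)$, summed over the sets $R$ with $R\cap[s]=V$ and $j\notin R$. By the AM--GM inequality, $2c_j\le z_++z_-$.

Choose $F_+=f(Y+s)$, $F_-=f(Y)$ and $F_j=\bar f(Y\setminus\{j\})$, with value $0$ when the argument has the wrong size. The lemma gives
\begin{equation}\label{eq:node}
\frac{z_+z_-}{z_++z_-}(\E_+f-\E_-f)^2\le n\sum_{Y:\ Y\cap[s]=V}\ \sum_lG_l(F_l-F_0)^2 .
\end{equation}
Only sets $Y$ of size $k-1$ or $k$ contribute. We choose $F_0$ separately in the two cases.

If $|Y|=k-1$, take $F_0=\bar f(Y)$. Then $G_-=0$, and $F_j=F_0$ whenever $G_j>0$. The inner sum in \eqref{eq:node} is at most $\pi(Y+s)\,\omega(Y+s)^2$.

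If $|Y|=k$, put $U=Y+s$ and
\[ D(U)=\sum_{i\in U}\pi(U-i)\,\omega(U-i)^2 . \]
Let $O$ be a $k$-subset of $U$ of largest weight, and take $F_0=f(O)$. The weight $G_l$ can be nonzero only for $l=-$ or $l\in Y$. For $l=-$ let $X=Y$. For $l\in Y$ let $X$ be the heavier of $U-s$ and $U-l$. In both cases
\[ G_l\le\pi(X)\le\pi(O),\qquad|F_l-f(X)|\le\omega(X). \]
By \eqref{eq:adjacent}, $|F_l-F_0|\le2\omega(X)+\omega(O)$. Therefore
\[ G_l(F_l-F_0)^2\le6\pi(X)\omega(X)^2+3\pi(O)\omega(O)^2\le9D(U), \]
and the inner sum in \eqref{eq:node} is at most $9(k+1)D(U)$.

Now sum \eqref{eq:node} over $s$ and $V$. Every $k$-set appears $k$ times as $Y+s$ in the first case, and every $(k+1)$-set appears $k+1$ times as $U$ in the second. Since $\sum_UD(U)=(n-k)\E_\pi\omega^2$, we conclude that
\[ \Var_\pi f\le n\big(k+9(k+1)^2(n-k)\big)\E_\pi\omega^2\le36k^2n^2\,\E_\pi\omega^2.\qedhere \]
\end{proof}

\section{Slow Mixing and Hardness}\label{sec:hard}

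Let $U$ be an $m\times m$ orthogonal matrix and let $\mu$ be the determinantal weight of $[I\mid U]$. Define the \emph{level} of a set to be the number of columns of $U$ that it contains. Under $\mu^p$, level $j$ has total weight
\[ \delta_j=\sum_{|X|=|Y|=j}|\det U_{X,Y}|^{2p}. \]
We have $\delta_0=\delta_m=1$, and $\delta_j=\delta_{m-j}$ by Jacobi's identity for complementary minors. Put $\delta=\sum_{0<j<m}\delta_j$.

\begin{lemma}\label{lem:haar}
Fix $p>2$ and let $U$ be Haar distributed. As $m\to\infty$, we have $\E\delta\to0$ and $\E\delta_{\lfloor m/2\rfloor}\le2^{-\Omega(m)}$.
\end{lemma}

\begin{proof}
Let $1\le j\le m/2$. A squared $j\times j$ minor $D$ of $U$ is distributed as a product of independent variables $\mathrm{Beta}(i/2,(m-j)/2)$, for $i=1,\dots,j$. This is the Wilks distribution \cite{Mui82}. Its mean is $\binom mj^{-1}$. The formula for beta moments gives
\[ \E D^3\le\binom mj^{-3}\prod_{i=1}^j\Big(1+\frac2i\Big)\Big(1+\frac4i\Big)\le\binom mj^{-3}(j+1)^6. \]
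Put $q=\min\{p,3\}$. Since $D\le1$, we have $\E D^p\le(\E D^3)^{q/3}$, and therefore
\[ \E\delta_j\le\binom mj^{2-q}(j+1)^6 . \]
Both claims follow from $\binom mj\ge\max\{m,2^j\}\ge\sqrt{m2^j}$ and the symmetry $\delta_j=\delta_{m-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Let $m=k$ be even and choose $U$ with $\delta_{m/2}\le2^{-\Omega(m)}$. The levels below $m/2$ have probability at most $1/2$ by symmetry, and have total weight at least $1$. A step changes the level by at most one, so the walk leaves these levels only through level $m/2$. Their conductance is thus at most $\delta_{m/2}$. The bottleneck bound \cite{LP17} gives $\tmix(1/4)\ge1/(4\delta_{m/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Maximum independent set is APX-hard in graphs $H$ of maximum degree three \cite{AK00}. Such a graph on $N$ vertices has independence number $\iota(H)\ge N/4$. So for some $c_0>0$ it is NP-hard to estimate $\iota(H)$ within $c_0N$.

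Choose an integer $t\ge2$ such that $\lambda=t^{2p}$ satisfies $\log8/\log\lambda<c_0$. Rational orthogonal matrices are dense in the orthogonal group. By Lemma~\ref{lem:haar} we can therefore fix $m\ge4$ and a rational orthogonal $U$ with
\[ 8^{2p}\lambda\delta\le1. \]
These constants depend only on $p$.

Start with a block diagonal matrix having one block $[I\mid U]$ for each vertex of $H$. Call the columns of $I$ \emph{left} and those of $U$ \emph{right}. In each block, multiply the fourth right column by $t$, and assign distinct columns among the first three right columns to the incident edges. For each edge, replace its two assigned columns by their sum, which we call a \emph{shared} column. This defines $A$, with $k=mN$. Put
\[ Z=\sum_S|\det A_S|^{2p},\qquad Z_H=\sum_{J\text{ independent}}\lambda^{|J|}. \]

Expand $\det A_S$ by multilinearity in the shared columns. Each nonzero term hands every shared column in $S$ to one endpoint of its edge, in such a way that each vertex $v$ receives a set $C_v$ of exactly $m$ columns of its block. Up to sign, the term is $\prod_v\det C_v$.

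Call $v$ \emph{mixed} if $S$ contains some but not all of its left columns. If $v$ is not mixed, then $C_v$ is either all left or all right. This determines where each shared column at $v$ goes. The all-right vertices form an independent set, since two adjacent ones would need the same shared column.

The sets with no mixed vertex and nonzero determinant correspond to the independent sets $J$ of $H$, and have $|\det A_S|=t^{|J|}$. They contribute exactly $Z_H$.

If $S$ has $r$ mixed vertices, its expansion has at most $8^r$ nonzero terms. Hence $|\det A_S|^{2p}$ is at most $8^{2pr}$ times the sum of $\prod_v|\det C_v|^{2p}$ over these terms. The family $(C_v)$ determines both $S$ and the term. At a mixed vertex, the sum of $|\det C_v|^{2p}$ over all choices of $C_v$ is at most $\lambda\delta$. Summing over the set of mixed vertices gives
\[ \lambda^{\iota(H)}\le Z_H\le Z\le Z_H\,(1+8^{2p}\lambda\delta)^N\le4^N\lambda^{\iota(H)}. \]
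An estimate of $Z$ within a factor $2^N=2^{k/m}$ thus determines $\iota(H)$ within $N\log8/\log\lambda<c_0N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For (a), take $p=2$, $m=k$ and a Haar distributed $U$. The second moments of the beta variables give
\[ \E\delta_j=\binom{j+2}2\binom{m-j+2}2\Big/\binom{m+2}2 . \]
Hence $\E\sum_j(j-m/2)^2\delta_j\ge c'm^2\,\E\sum_j\delta_j$ for an absolute constant $c'>0$, and some $U$ satisfies this inequality without the expectations. For that $U$ the level has mean $m/2$ and variance at least $c'm^2$. It changes by at most one per step. So the spectral gap is $O(k^{-2})$, which gives $\tmix(1/4)=\Omega(k^2)$ \cite{LP17}.

For (b), take two blocks of $m$ elements and let $k=2m-r$, with $r<m$ even. Put $\mu(S)=a!\,b!$ when $S$ misses $a$ elements of the first block and $b=r-a$ elements of the second. Up to a constant, $g_\mu$ is the polarization of
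\[ \sum_{j=m-r}^m\binom kjx^jy^{k-j}. \]
This polynomial is Lorentzian, as its coefficients are ultra log-concave without internal zeros, and polarization preserves the Lorentzian property \cite{BH20}. So $\mu$ is log-concave.

Under $\mu^p$, the sets with a given $a$ have total weight $\binom ma\binom mb(a!\,b!)^p$. This is symmetric in $a$ and $b$. The weight of $a=r/2$ divided by that of $a=0$ is at most
\[ (1-r/m)^{-r}\binom r{r/2}^{-(p-1)}. \]
If $m/r$ is a sufficiently large constant, this ratio is $2^{-\Omega(k)}$, and the bottleneck bound applies as before.
\end{proof}

\section{Sampling Log-Gases on the Line}\label{sec:line}

Both distributions in Theorem~\ref{thm:line} have $k^\beta$-exchange. By Lemma~\ref{lem:warm}, the theorem follows from the next two lemmas.

\begin{lemma}\label{lem:lattice}
In the setting of Theorem~\ref{thm:line}(a), $\pi$ satisfies $\PI(8n^3\Lambda^\beta)$.
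\end{lemma}

\begin{lemma}\label{lem:tnn}
In the setting of Theorem~\ref{thm:line}(b), $\pi$ satisfies $\PI(2(k+1)L^{\beta+1})$, where $L=(2k+1)^{2+2\log_2k}$.
\end{lemma}

\subsection{Interlacing}

Fix a finite set $Y$ of real sites with positive weights $w$. For a positive function $\phi$ on $Y$, let $\rho_r^\phi$ be the log-gas of $r$ charges with weights $w\phi^\beta$. We view it as a distribution on increasing tuples $b_1<\dots<b_r$. Write $\preceq$ for stochastic domination in the coordinatewise order.

Increasing tuples form a distributive lattice, and $\log(y-x)$ is supermodular on $\{x<y\}$. So the FKG inequality \cite{FKG71} applies to $\rho_r^\phi$. Reweighting by a nonnegative nondecreasing function therefore moves it up in $\preceq$, and reweighting by a nonnegative nonincreasing function moves it down. In particular,
\begin{equation}\label{eq:mono}
\rho_r^\phi\preceq\rho_r^\psi\quad\text{whenever }\psi/\phi\text{ is nondecreasing.}
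\end{equation}
Furthermore, if $b\sim\rho_r^\phi$ and $c<\min Y$, then
\begin{equation}\label{eq:drop}
(b_1,\dots,b_{r-1})\preceq\rho_{r-1}^\phi\qquad\text{and}\qquad\rho_{r-1}^{(y-c)\phi}\preceq(b_2,\dots,b_r).
\end{equation}
For the first relation, condition on $b_r$, which reweights $\rho_{r-1}^\phi$ by the nonincreasing function $\prod_{i<r}(b_r-b_i)_+^\beta$. For the second, condition on $b_1$, which reweights $\rho_{r-1}^{(y-c)\phi}$ by the nondecreasing function $\prod_{i>1}\big((b_i-b_1)_+/(b_i-c)\big)^\beta$.

\begin{lemma}\label{lem:chi}
Let $c<\min Y$, and suppose that $\phi$ and $(y-c)/\phi$ are both nondecreasing on $Y$. Then
\[ \sum_b\frac{\rho_r^\phi(b)^2}{\rho_r^1(b)}\le\Big(\frac{\max Y-c}{\min Y-c}\Big)^\beta . \]
\end{lemma}

\begin{proof}
Assume $r\ge1$, the case $r=0$ being trivial. Let $b^\theta\sim\rho_r^{\phi^\theta}$, and let $\Phi(\theta)$ be the logarithm of its normalizing constant. Then $\Phi'(\theta)=\beta\,\E\sum_i\log\phi(b_i^\theta)$. By \eqref{eq:mono} and \eqref{eq:drop},
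\[ (b_1^{\theta+1},\dots,b_{r-1}^{\theta+1})\preceq\rho_{r-1}^{\phi^{\theta+1}}\preceq\rho_{r-1}^{(y-c)\phi^\theta}\preceq(b_2^\theta,\dots,b_r^\theta). \]
Since $\log\phi$ is nondecreasing, this yields
\[ \Phi'(\theta+1)-\Phi'(\theta)\le\beta\log\frac{\phi(\max Y)}{\phi(\min Y)}\le\beta\log\frac{\max Y-c}{\min Y-c}. \]
The sum in the statement equals $\exp(\Phi(2)-2\Phi(1)+\Phi(0))$. Integrate the last bound over $\theta\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Fix a term $(s,V)$ of \eqref{eq:doob}. We generate $S$ from the law $\E_+$ and $T$ from the law $\E_-$ together, one site at a time. Each new indicator is drawn from its correct conditional law given its own past. We maintain
\[ D_j:=|S\cap[j]|-|T\cap[j]|\in\{0,1\}. \]
Initially $D_s=1$. Suppose the invariant holds up to $j<n$. The sites of $(S\triangle T)\cap[j]$ then alternate as $a_1<a_1'<a_2<\cdots$, with unprimed sites from $S$ and primed sites from $T$. The remaining parts of $S$ and $T$ are log-gases on $Y=\{x_{j+1},\dots,x_n\}$.

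Suppose $D_j=0$. For suitable base weights, the remaining parts have laws $\rho_r^1$ for $S$ and $\rho_r^\phi$ for $T$, where
\[ \phi(y)=\prod_{i=1}^m\frac{y-a_i'}{y-a_i},\qquad\frac{y-a_m'}{\phi(y)}=(y-a_1)\prod_{i<m}\frac{y-a_{i+1}}{y-a_i'}. \]
Both functions are increasing on $Y$. By \eqref{eq:mono}, site $j+1$ is at least as likely to be in $S$ as in $T$.

Suppose $D_j=1$. For suitable base weights, the remaining parts have laws $\rho_r^1$ for $T$ and $\rho_{r-1}^\psi$ for $S$, where $\psi(y)=(y-a_1)\prod_{i<m}(y-a_{i+1})/(y-a_i')$ is increasing. By \eqref{eq:drop} and \eqref{eq:mono}, site $j+1$ is at least as likely to be in $T$ as in $S$. This is also true when $r=1$, since $S$ is then complete.

In both cases, coupling the two indicators monotonically preserves the invariant.

For every $j>s$ with $D_j=0$, form the $k$-set $H_j=(S\cap[j])\cup(T\setminus[j])$. Starting from $T$, these sets form a sequence ending at $H_n=S$, and consecutive terms differ by at most one exchange. By \eqref{eq:adjacent},
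\[ |f(S)-f(T)|\le\omega(T)+2\sum_{j>s:\ D_j=0}\omega(H_j). \]
Condition on the process up to a site $j$ with $D_j=0$. The sets $H_j$ and $S$ agree up to $j$, and their remaining parts have laws $\rho_r^\phi$ and $\rho_r^1$. By Cauchy--Schwarz and Lemma~\ref{lem:chi} with $c=a_m'$, the conditional mean of $\omega(H_j)$ is at most $\Lambda^{\beta/2}$ times the conditional root mean square of $\omega(S)$. For $j=n$ this is immediate. It follows that
\[ |\E_+f-\E_-f|\le(\E_-\omega^2)^{1/2}+2n\,(\Lambda^\beta\,\E_+\omega^2)^{1/2}. \]
The term $(s,V)$ of \eqref{eq:doob} is therefore at most $8n^2\Lambda^\beta(z_-\E_-\omega^2+z_+\E_+\omega^2)$. For each $s$, the expression in parentheses sums over $V$ to at most $\E_\pi\omega^2$. Summing over $s$ proves the lemma.
\end{proof}

\subsection{Nonnegative Minors}

Write $\Delta(S)=\det A_S$. We use the expansion of products of minors into Temperley--Lieb immanants \cite{RS05}. The following form is due to Lam \cite{Lam15}, and rests on Postnikov's parametrization by planar networks \cite{Pos06}.

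\begin{fact}\label{fact:tl}
Suppose all maximal minors of $A$ are nonnegative. Let $C,D\subseteq[n]$ be disjoint with $2|C|+|D|=2k$. There are numbers $F_\tau\ge0$, indexed by the noncrossing perfect matchings $\tau$ of $D$, such that for every $Y\subseteq D$ of size $|D|/2$,
\[ \Delta(C\cup Y)\,\Delta(C\cup(D\setminus Y))=\sum_\tau F_\tau, \]
where the sum is over the $\tau$ in which every arc has exactly one endpoint in $Y$.
\end{fact}

\begin{lemma}\label{lem:order}
The $m\ge1$ arcs of a noncrossing perfect matching of an ordered set can be listed so that each initial segment of the list covers a union of at most $1+\log_2m$ intervals.
\end{lemma}

\begin{proof}
We use induction on $m$. The outermost arcs divide the set into blocks. If there is one block, list the inner arcs first and the outer arc last. Otherwise, list a largest block first. Continue block by block, always taking one adjacent to the finished part. The finished blocks form a single interval, and each block after the first has at most $m/2$ arcs. So at most $1+(1+\log_2(m/2))=1+\log_2m$ intervals are covered at any later time.
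\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tnn}]
Let $S\ne T$ be in the support, and put $C=S\cap T$ and $D=S\triangle T$. Let $\mathcal X(D)$ be the family of unions of at most $1+\log_2k$ intervals of $D$, including the empty set. It has at most $L$ members.

Draw $\tau$ with probability proportional to $F_\tau$ among the noncrossing matchings whose arcs join $S\setminus T$ to $T\setminus S$. For $X\subseteq D$, let $q(X)$ be the probability that $X$ is a union of arcs of $\tau$. Whenever it is such a union, every arc still has exactly one endpoint in $S\triangle X$. So Fact~\ref{fact:tl} gives
\[ \Delta(S\triangle X)\,\Delta(T\triangle X)\ge q(X)\,\Delta(S)\Delta(T). \]
The sets $X\in\mathcal X(D)$ with $q(X)<1/L$ have $\sum q(X)<1$. Hence we can fix a $\tau$ for which none of them is a union of arcs.

List the arcs of $\tau$ as in Lemma~\ref{lem:order}, and let $X_t$ be the union of the first $t$ arcs. Put $S_t=S\triangle X_t$ and $T_t=T\triangle X_t$. The sets $S_t$ lead from $S$ to $T$ in at most $k$ exchanges, and
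\[ \pi(S)\pi(T)\le L^\beta\,\pi(S_t)\pi(T_t)\quad\text{for all }t. \]
By \eqref{eq:adjacent} and Cauchy--Schwarz, $(f(S)-f(T))^2\le4(k+1)\sum_t\omega(S_t)^2$.

The pair $(S_t,T_t)$ determines $D$, and together with $X_t\in\mathcal X(D)$ it determines $(S,T,t)$. So each pair arises from at most $L$ triples. Therefore
\[ \Var_\pi f=\frac12\sum_{S,T}\pi(S)\pi(T)(f(S)-f(T))^2\le2(k+1)L^{\beta+1}\,\E_\pi\omega^2.\qedhere \]
\end{proof}

The log-gas on real sites $x_1<\dots<x_n$ is the case $A_{ij}=w_j^{1/\beta}x_j^{i-1}$, whose maximal minors are positive. This completes the proof of Theorem~\ref{thm:line}.

\end{document}
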